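\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\image}{\operatorname{Im}}

\title[A short proof for the decentralized gradient algorithm]{A short proof that the decentralized gradient algorithm solves a linear equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that each agent of a fixed, undirected and connected network knows one row of a solvable linear equation $Ax=b$ and starts from a vector satisfying that row. Anderson, Mou, Morse and Helmke proved that a projected consensus flow takes all the agents to a common solution when $A$ is nonsingular or has full row rank. We give a two-paragraph proof which needs no rank assumption, identifies the limit, and yields an explicit exponential rate. It consists of one differentiation and one elementary estimate, and uses no eigenvalues, compactness, invariance principle or theory of gradient flows. The method also handles the modified flow with free initial conditions. When $A$ has nonzero rows and rank at least two, we further obtain upper and lower bounds on the rate which coincide for the complete graph.
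\end{abstract}

\maketitle

\section{Introduction}

There is a long tradition, recorded in the book of Helmke and Moore \cite{HM}, of solving problems of linear algebra by following a differential equation to its steady state. Anderson, Mou, Morse and Helmke \cite{AMMH} brought this tradition to networks of agents, each of which knows just one row of an equation $Ax=b$. An agent keeps its state on the hyperplane defined by its row, and moves within that hyperplane towards its neighbors. Discrete-time algorithms built on the same principle appear in \cite{NOP,MLM}. The main theorem of \cite{AMMH} says that, on a fixed, undirected and connected graph, the states converge exponentially fast to the solution if $A$ is nonsingular, and converge to a solution if $A$ has full row rank.

Several proofs are available. The original one invokes the convergence theorem for real analytic gradient flows, determines the equilibria, and deduces the exponential rate from linearity. Shi, Anderson and Helmke \cite{SAH} work with the largest distance from an agent to a solution, and they also identify the limit. Their results, like those of \cite{LCBN}, extend to switching directed graphs, which we do not consider. For a fixed undirected graph, the recent monograph \cite[Section 2.2.1]{WS} outlines both of these routes, and finds the limit from a separate conservation law. The shortest alternative that we know is spectral: one rewrites the error dynamics by means of a symmetric operator, diagonalizes that operator, and computes its kernel. This is the method of \cite[Lemma 1]{AMMH} for a modified flow with $\ker A=0$, and of \cite[Theorem 4.1]{HG} in the general setting of sheaf Laplacians.

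The proof given here rests on one observation: \emph{the sum of the squared distances from the agents to a solution decreases at a speed which does not depend on the solution chosen.} The nearest solution therefore never changes, and at each instant the distance to it can be bounded by the distance to any convenient solution. We take the one obtained by correcting the state of agent 1. This gives a scalar differential inequality, from which the existence of the limit, its value and the exponential rate follow together. There is no operator to diagonalize and no set of equilibria to determine, and square and rectangular matrices are treated alike.

The ingredients have precedents. Sums of squared distances were used for discrete-time constrained consensus in \cite{NOP}. Nedi\'c and Liu \cite{NL}, whose approach is the closest to ours, combine a Lyapunov function with Hoffman's error bound \cite{Hof} for such iterations, and our estimate is an elementary bound of Hoffman's type. That the nearest point stays fixed is a known property of sequences which are Fej\'er monotone with respect to an affine subspace \cite[Fact 2.1(vi)]{BDM}. Convergence for every solvable equation, and the value of the limit, are already in \cite{SAH}. What we contribute is the short, self-contained argument.

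Section 2 describes the flow and states the results, and Section 3 proves them. Section 4, which is not needed for those proofs, sharpens the rate. Section 5 has some closing comments.

\section{Setting up the consensus differential equations}

Let $A\in\mathbb R^{m\times n}$ have rows $a_1^\top,\dots,a_m^\top$, and let $b\in\image A$. By a \emph{solution} we always mean a vector $z$ with $Az=b$. Let $\mathcal G$ be an undirected connected graph on the vertices $1,\dots,m$, with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Agent $i$ has a state $x_i(t)\in\mathbb R^n$, and the disagreement in the network is measured by
\[
V=\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2 ,
\]
where each edge is counted once. With $P_i$ the orthogonal projection onto $\ker a_i^\top$, the algorithm of \cite{AMMH} is
\begin{equation}\label{flow}
\dot x_i=-P_i\sum_{j\in\mathcal N_i}(x_i-x_j),\qquad a_i^\top x_i(0)=b_i,\qquad i=1,\dots,m.
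\end{equation}
Since $a_i^\top P_i=0$, we have
\begin{equation}\label{row}
a_i^\top x_i(t)=b_i\quad\text{for all }t\ge0 .
\end{equation}

Let $x^*$ be the solution $z$ which minimizes $\sum_i\|x_i(0)-z\|^2$. If $\bar x$ denotes the average of the $x_i$, then
\begin{equation}\label{mean}
\sum_i\|x_i-z\|^2=\sum_i\|x_i-\bar x\|^2+m\|\bar x-z\|^2 ,
\end{equation}
so $x^*$ is just the orthogonal projection of $\bar x(0)$ onto the affine space of solutions.

\begin{thm}\label{main}
Let $Ax=b$ be solvable and let $\mathcal G$ be undirected and connected. There is a constant $\gamma>0$, depending only on $A$, such that every trajectory of \eqref{flow} satisfies
\begin{equation}\label{decay}
\sum_i\|x_i(t)-x^*\|^2\le e^{-2\gamma t}\sum_i\|x_i(0)-x^*\|^2,\qquad t\ge0 .
\end{equation}
\end{thm}

If $A$ is nonsingular or has full row rank, then $Ax=b$ is solvable for every $b$. Theorem \ref{main} thus contains both cases of \cite[Theorem 1]{AMMH}. Zero rows are allowed, and represent agents who hold no equation.

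A restoring term, also proposed in \cite{AMMH}, removes the restriction on the initial states. Put $q_i=a_i(a_i^\top x_i-b_i)/a_i^\top a_i$, with $q_i=0$ if $a_i=0$.

\begin{cor}\label{free}
Let $Ax=b$ be solvable, let $\mathcal G$ be undirected and connected, and let $\alpha,\alpha_1,\dots,\alpha_m>0$. For arbitrary initial states, the flow
\begin{equation}\label{modflow}
\dot x_i=-\alpha P_i\sum_{j\in\mathcal N_i}(x_i-x_j)-\alpha_iq_i,\qquad i=1,\dots,m,
\end{equation}
takes every $x_i$ to $x^*$ exponentially fast.
\end{cor}

\section{Proof of Main Results}

Fix a matrix $R$ with $ARy=y$ for all $y\in\image A$. One can take $A^{-1}$ if $A$ is nonsingular, and $A^\top(AA^\top)^{-1}$ if $A$ has full row rank. In general, choose preimages of a basis of $\image A$ and extend linearly. Put
\[
\kappa=\|R\|\Big(\sum_j\|a_j\|^2\Big)^{1/2},\qquad \gamma=\frac1{m^2(1+\kappa)^2},
\]
where $\|R\|$ is the operator norm.

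\begin{proof}[Proof of Theorem \ref{main}]
For a solution $z$, let $F_z=\sum_i\|x_i-z\|^2$. The matrix $P_i$ is symmetric, and it fixes $x_i-z$ by \eqref{row}. Pairing the two terms which belong to each edge, we get
\begin{equation}\label{energy}
\dot F_z=-2\sum_i\sum_{j\in\mathcal N_i}(x_i-z)^\top(x_i-x_j)=-2V .
\end{equation}
The right side does not involve $z$. Hence $x^*$, which minimizes $F_z$ at time $0$, minimizes it at every time.

Now fix $t$ and take the solution $z=x_1+R(b-Ax_1)$. By \eqref{row}, the $j$-th entry of $b-Ax_1$ is $a_j^\top(x_j-x_1)$. The Cauchy--Schwarz inequality along a path from $1$ to $j$ gives $\|x_j-x_1\|\le\sqrt{mV}$. So for every $i$,
\begin{equation}\label{bound}
\|x_i-z\|\le\|x_i-x_1\|+\|R\|\,\|b-Ax_1\|\le(1+\kappa)\sqrt{mV}.
\end{equation}
Thus $F_{x^*}\le F_z\le V/\gamma$. By \eqref{energy}, $\dot F_{x^*}\le-2\gamma F_{x^*}$, and \eqref{decay} follows.
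\end{proof}

The corollary is proved by the same two steps, with an extra term which dies out.

\begin{proof}[Proof of Corollary \ref{free}]
For every solution $z$ we have $q_i=(I-P_i)(x_i-z)$, so $\dot q_i=-\alpha_iq_i$. Therefore $Q=\sum_i\|q_i\|^2$ satisfies $Q(t)\le e^{-2\beta t}Q(0)$, where $\beta=\min_i\alpha_i$. Since $P_i(x_i-z)=x_i-z-q_i$, the identity \eqref{energy} becomes
\[
\dot F_z=-2\alpha V+2\alpha\sum_{\{i,j\}\in\mathcal E}(q_i-q_j)^\top(x_i-x_j)-2\sum_i\alpha_i\|q_i\|^2 .
\]
Again the right side does not involve $z$, so $x^*$ minimizes $F_z$ at every time. From $2u^\top v\le\|u\|^2+\|v\|^2$ and $\sum_{\mathcal E}\|q_i-q_j\|^2\le2mQ$ we also obtain $\dot F_z\le-\alpha V+2\alpha mQ$.

The $j$-th entry of $b-Ax_1$ is now $a_j^\top(x_j-x_1-q_j)$, so \eqref{bound} holds with $\sqrt{mV}+\sqrt Q$ in place of $\sqrt{mV}$. This gives $F_{x^*}\le2(V+Q)/\gamma$, and hence
\[
\dot F_{x^*}\le-\tfrac12\alpha\gamma F_{x^*}+\alpha(2m+1)Q .
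\]
For $0<c<\min\{\alpha\gamma/2,\,2\beta\}$, the derivative of $e^{ct}F_{x^*}$ is therefore at most the integrable function $\alpha(2m+1)Q(0)e^{-(2\beta-c)t}$. So $e^{ct}F_{x^*}$ is bounded.
\end{proof}

\section{Convergence rates}

The constant $\gamma$ above was chosen for brevity. We now estimate the largest constant $\rho$ which can replace it in \eqref{decay}, for given $A$ and $\mathcal G$ and all trajectories of \eqref{flow}. Suppose that $A$ has no zero row and has rank at least two. Rescaling an equation does not alter the flow, so we take $\|a_i\|=1$ for all $i$. Let $\sigma$ be the smallest nonzero singular value of $A$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$ be the eigenvalues of the Laplacian $L$ of $\mathcal G$.

Write $e_i=x_i-x^*$, let $\bar e$ be the average of the $e_i$, and put $F=F_{x^*}$ and
\[
S=\sum_i\|e_i-\bar e\|^2=F-m\|\bar e\|^2 .
\]
The Rayleigh bounds for $L$, applied to each coordinate, give $\lambda_2S\le V\le\lambda_mS$. In view of \eqref{energy}, it remains to compare $S$ with $F$.

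Since $x^*$ minimizes $F_z$ at every time, \eqref{mean} shows that $\bar e$ is orthogonal to $\ker A$. Hence
\[
\sum_i\|P_i\bar e\|^2=m\|\bar e\|^2-\|A\bar e\|^2\le(m-\sigma^2)\|\bar e\|^2 .
\]
Using $P_ie_i=e_i$ and the Cauchy--Schwarz inequality, we find
\[
m\|\bar e\|^2=\sum_i(P_i\bar e)^\top e_i\le\sqrt{m-\sigma^2}\,\|\bar e\|\sqrt F .
\]
Thus $m\|\bar e\|^2\le(1-\sigma^2/m)F$, that is, $S\ge\sigma^2F/m$. It follows that $\dot F\le-2\lambda_2\sigma^2F/m$, and so $\rho\ge\lambda_2\sigma^2/m$.

For the opposite direction, take a solution $z$ and a unit vector $w$ with $A^\top Aw=\sigma^2w$, and start from $x_i(0)=z+P_iw$. The average of the $P_iw$ is $(1-\sigma^2/m)w$, which is orthogonal to $\ker A$, so $x^*=z$. We have $F(0)=m-\sigma^2$, and this is positive because the rank assumption gives $2\sigma^2\le\operatorname{tr}A^\top A=m$. Moreover
\[
S(0)=(m-\sigma^2)-\frac{(m-\sigma^2)^2}{m}=\frac{\sigma^2}{m}F(0),
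\]
so $\dot F(0)\ge-2\lambda_m\sigma^2F(0)/m$. On the other hand, \eqref{decay} with the constant $\rho$ forces $\dot F(0)\le-2\rho F(0)$. We have proved the following.

\begin{thm}\label{rate}
Let $Ax=b$ be solvable, let $A$ have rows of unit length and rank at least two, and let $\mathcal G$ be undirected and connected. Then
\[
\frac{\lambda_2\sigma^2}{m}\le\rho\le\frac{\lambda_m\sigma^2}{m}.
\]
In particular $\rho=\sigma^2$ for the complete graph, where $\lambda_2=\lambda_m=m$.
\end{thm}

\begin{remark}
Let $P=\operatorname{diag}(P_1,\dots,P_m)$ and $\bar L=L\otimes I_n$. The possible stacked errors $e$ are the vectors with $Pe=e$ and $\sum_ie_i\perp\ker A$. They form the orthogonal complement of $\ker P\bar LP$, and they obey $\dot e=-P\bar LPe$. So $\rho$ is the smallest nonzero eigenvalue of $P\bar LP$, which is the quantity studied in \cite[Section 4]{AMMH}. There it is shown that $\rho\le\lambda_2$ for nonsingular $A$, and it is suggested that a positive lower bound may require more information about $A$. Theorem \ref{rate} confirms this, and shows that knowing $\sigma$ is enough. The quantity $\sigma^2/m$ also enters the rate of the centrally coordinated iteration of \cite{ALAH}. A lower bound on the rate of a related continuous-time algorithm was given in \cite{YT}.
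\end{remark}

\section{Conclusions}

Each hypothesis of Theorem \ref{main} has a single task in the proof. Solvability supplies the solutions $z$, the symmetry of the neighbor relation gives \eqref{energy}, and connectedness gives \eqref{bound}. If agent $j$ holds a block of rows $A_j$, and $P_j$ projects onto $\ker A_j$, the same proof applies with $m$ the number of agents, because the $j$-th block of $b-Ax_1$ is $A_j(x_j-x_1)$.

The argument says nothing about equations which have no solution. Nor does it cover switching directed graphs, for which we refer to \cite{SAH,LCBN}.

\begin{thebibliography}{99}

\bibitem{AMMH} B. D. O. Anderson, S. Mou, A. S. Morse and U. Helmke, Decentralized gradient algorithm for solution of a linear equation, \emph{Numerical Algebra, Control and Optimization}, 6 (2016); arXiv:1509.04538.

\bibitem{ALAH} N. Azizan-Ruhi, F. Lahouti, A. S. Avestimehr and B. Hassibi, Distributed solution of large-scale linear systems via accelerated projection-based consensus, \emph{IEEE Transactions on Signal Processing}, 67 (2019); arXiv:1708.01413.

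\bibitem{BDM} H. H. Bauschke, M. N. Dao and W. M. Moursi, On Fej\'er monotone sequences and nonexpansive mappings, arXiv:1507.05585 (2015).

\bibitem{HG} J. Hansen and R. Ghrist, Opinion dynamics on discourse sheaves, \emph{SIAM Journal on Applied Mathematics}, 81 (2021); arXiv:2005.12798.

\bibitem{HM} U. Helmke and J. B. Moore, \emph{Optimization and Dynamical Systems}, Springer, London, 1994.

\bibitem{Hof} A. J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{Journal of Research of the National Bureau of Standards}, 49 (1952), 263--265.

\bibitem{LCBN} J. Liu, X. Chen, T. Ba\c{s}ar and A. Nedi\'c, A continuous-time distributed algorithm for solving linear equations, \emph{American Control Conference} (2016), 5551--5556.

\bibitem{MLM} S. Mou, J. Liu and A. S. Morse, A distributed algorithm for solving a linear algebraic equation, \emph{IEEE Transactions on Automatic Control}, 60 (2015); arXiv:1503.00808.

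\bibitem{NL} A. Nedi\'c and J. Liu, Lyapunov approach to consensus problems, arXiv:1407.7585 (2014).

\bibitem{NOP} A. Nedi\'c, A. Ozdaglar and P. A. Parrilo, Constrained consensus and optimization in multi-agent networks, \emph{IEEE Transactions on Automatic Control}, 55 (2010), 922--938.

\bibitem{SAH} G. Shi, B. D. O. Anderson and U. Helmke, Network flows that solve linear equations, \emph{IEEE Transactions on Automatic Control}, 62 (2017); arXiv:1510.05176.

\bibitem{WS} L. Wang and G. Shi, \emph{Distributed Flow Computing}, arXiv:2612.34330 (2026).

\bibitem{YT} M. Yang and C. Y. Tang, A distributed algorithm for solving general linear equations over networks, \emph{IEEE Conference on Decision and Control} (2015).

\end{thebibliography}

\end{document}
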